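# Uniqueness and Hölder Stability of Total Variation Regularization in 3D Tomography With Finitely Many Pixel-Averaged Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many projections the tomographic operator has an infinite-dimensional null space, and the total variation (TV) objective is not strictly convex. We prove that the regularized problem is nevertheless well posed. The setting is continuous 3D parallel-beam tomography with values in $[0,1]$, a soft support penalty, and projections averaged over a detector aperture $w>0$. For regularization parameter $\alpha$, on the order of $\alpha^{-6}\log^4(e/w)$ directions spread evenly over the sphere suffice. For all bounded data whose backprojection is Hölder continuous above the angular sampling scale, the minimizer is then unique and Hölder stable, and the objective grows like a (large) power of the $L^1$ distance to it. No sparsity or source condition is assumed. The growth inequality gives an error bound for Huber-smoothed voxel discretizations, with constants independent of the voxel size. An example shows that the number of directions must depend on $\alpha$.

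## 1 Introduction

Total variation regularization [2] is the usual remedy when a tomographic scan has too few projections, and it performs well in practice [3, 4]. Its basic theory has a gap, however. Finitely many projections leave an infinite-dimensional null space [5], and TV is not strictly convex. It is therefore unclear whether the regularized problem has one solution or many, and whether a small objective gap says anything about the computed image.

Jensen, Jørgensen, Hansen and Jensen [1] met this gap when implementing Nesterov's method for 3D tomography. Their strong convexity parameter vanishes for a rank-deficient matrix, and they leave open whether the objective is then always degenerate [1, Sect. 3]. Their experiment with 13 directions spread over the sphere suggests that it is not [1, Sect. 8.3]. Later algorithms adapt to an unknown curvature parameter [6, 7], but they do not establish that the objective has any curvature.

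Uniqueness is classical for injective operators [8]. For few projections, the available results concern special solutions. There are computational tests for individual discrete images [9], and recovery theorems for discrete cosparse images [10] and wavelet-sparse images [11]. The closest work is that of De Castro, Duval and Petit [12], which builds on [13, 14]. They describe the faces of the planar TV unit ball and prove low-noise stability for piecewise constant images under a non-degenerate source condition. They note that sufficient conditions for identifiability are mostly open. We know of no earlier uniqueness theorem for general data and finitely many projections.

This paper gives such a theorem, for the model of Section 2. Suppose the directions are evenly spread, their number is at least of order $\alpha^{-6}\log^4(e/w)$, and the data satisfy a mild continuity condition. Then the objective $\phi$ has a unique minimizer $u^\star$, and
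$$\phi(u)-\phi(u^\star)\ \ge\ \mu\,\|u-u^\star\|_1^{\,q},\qquad \mu>0 .$$
For fixed $\alpha$ the number of directions is polylogarithmic in the detector resolution $1/w$, whereas classical sampling requires order $1/w$. The solution may have infinitely many level surfaces, and the data may be inconsistent.

The proof starts from the known fact that the level surfaces of a solution have prescribed mean curvature [13, 15]. Two solutions can only differ across such surfaces. Where the outermost of them is strictly convex, a single projection gives a Volterra equation that forces the difference to vanish. We then move inward. Removing convex layers in this way is the classical route to support theorems [16, 17]. There it needs a continuum of directions, while here the curvature equation replaces the missing ones.

The result has limits. The count is asymptotic and does not cover 13 directions. The exponent $q$ is large, so we do not prove the linear convergence observed in [1]. The case $w=0$ remains open.

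Sections 2 and 3 introduce the problem and the geometry of its level sets. Section 4 contains the main inequalities, and Section 5 the main theorem. Section 6 treats the discrete problem, and Section 7 gives an example of non-uniqueness. Two longer proofs are placed in the appendices.

We write $B(x,r)$ for a ball in $\mathbb R^3$, $B_r=B(0,r)$, $D_r$ for a centered disc in $\mathbb R^2$, and $C_r=D_r\times(-r,r)$. Points are $x=(x',x_3)$, and $\operatorname{Per}$ denotes perimeter. The constants $c,C$ depend only on the numbers $K,M$ introduced below. The constant $C_*$ may also depend on $\alpha,w,\epsilon$. No constant depends on the data.

## 2 The Total Variation Reconstruction Problem

Let $\Theta\subset S^2$ consist of $m$ directions, and let $\pi_\theta$ be the orthogonal projection onto $\theta^\perp$. Let $k_\theta$ be $w^{-2}$ times the indicator of a centered square of side $w\in(0,1]$ in $\theta^\perp$. The forward operator $A=(A_\theta)_{\theta\in\Theta}$ is
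$$A_\theta u=k_\theta*X_\theta u,\qquad X_\theta u(y)=\int_{\mathbb R}u(y+t\theta)\,dt,\qquad y\in\theta^\perp .$$
We use the data norm $\|b\|^2=\frac1m\sum_\theta\|b_\theta\|_{L^2}^2$. The backprojection is then $A^*b(x)=\frac1m\sum_\theta(k_\theta*b_\theta)(\pi_\theta x)$, and $\|Av\|\le C_*\|v\|_1$.

Let $\mathcal Q$ be the set of $u\in BV(\mathbb R^3)$ with $0\le u\le1$ that vanish outside $B_1$, and let $\mathcal T(u)=|Du|(\mathbb R^3)$. Given $0<\alpha\le1$ and $M\ge1$, we minimize
$$\phi(u)=\tfrac12\|Au-b\|^2+\alpha\,\mathcal T(u)+\int Vu,\qquad V(x)=8M\big(|x|-\tfrac12\big)_+, \tag{2.1}$$
over $\mathcal Q$. The penalty $V$ vanishes in the field of view $B_{1/2}$ and keeps solutions away from $\partial B_1$; see also Remark 5.1. A minimizer exists by compactness in $BV$.

**Definition 2.1.** Let $0<\epsilon\le1$. The set $\Theta$ is *$(\epsilon,K)$-uniform* if every spherical cap of angular radius $\epsilon$ contains at least one and at most $K$ directions.

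We assume this throughout. Then $m\asymp\epsilon^{-2}$, and a cap of radius $s$ contains a fraction at most $C(s^2+\epsilon^2)$ of the directions.

**Definition 2.2.** The data $b$ are *regular* if $|b_\theta|\le M$ for all $\theta$ and
$$|A^*b(x)-A^*b(y)|\le M(|x-y|+\epsilon)^{1/2},\qquad x,y\in B_1 .$$

*Remark 2.1.* Exact data from a piecewise constant object with finitely many Lipschitz interfaces are regular, with $M$ independent of $w$ and $\epsilon$. This follows as in the proof of Lemma 3.2. Bounded mean-zero noise, independent between projections, is also allowed. By Hoeffding's inequality on a grid of spacing $w\sqrt\epsilon$, its backprojection is $O(\sqrt\epsilon)$ except with probability $C(w\sqrt\epsilon)^{-3}e^{-c/\epsilon}$.

For a function $\eta$ on $\bar B_1$ we write $J_\eta(u)=\mathcal T(u)-\int\eta u$.

**Lemma 2.1.** *Let $u^\star\in\mathcal Q$ and $\eta=(A^*(b-Au^\star)-V)/\alpha$. Then*
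$$\phi(u)-\phi(u^\star)=\tfrac12\|A(u-u^\star)\|^2+\alpha\big(J_\eta(u)-J_\eta(u^\star)\big), \tag{2.2}$$
*and $u^\star$ minimizes $\phi$ over $\mathcal Q$ if and only if it minimizes $J_\eta$ over $\mathcal Q$.*

*Proof.* Expanding the square gives (2.2) and the "if" part. For the converse, apply (2.2) to $u^\star+s(u-u^\star)$, use convexity, and let $s\downarrow0$. ∎

**Lemma 2.2.** *If $v\in L^1$ vanishes outside $B_1$, $\theta\in\Theta$ and $f\in C^2(\theta^\perp)$, then $|\int f(\pi_\theta x)v(x)\,dx|\le C_*\|f\|_{C^2}\|Av\|$.*

*Proof.* Cut $f$ off smoothly outside the unit disc. In coordinates aligned with the pixel, put
$$\tilde f(y)=w^2\sum_{i,j\ge0}\partial_1\partial_2f\big(y_1-(i+\tfrac12)w,\ y_2-(j+\tfrac12)w\big).$$
Telescoping gives $k_\theta*\tilde f=f$, so the integral equals $\int\tilde f\,A_\theta v$. Moreover $|\tilde f|\le C_*\|f\|_{C^2}$, and $A_\theta v$ has bounded support. ∎

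## 3 Level Sets and Prescribed Curvature

A set $E\subset B_1$ is *$\eta$-minimal* if it minimizes $J_\eta(E)=\operatorname{Per}(E)-\int_E\eta$ among subsets of $B_1$. We consider continuous $\eta$ satisfying
$$|\eta|\le L/\alpha,\qquad \eta(x)<0\ \text{ for }|x|\ge\tfrac34, \tag{3.1}$$
$$|\eta(x)-\eta(y)|\le\frac L\alpha\,\min\Big\{\frac{|x-y|}{w},\ \Big(\frac{|x-y|+\epsilon}{\alpha}\Big)^{1/2}\Big\}, \tag{3.2}$$
where $L$ depends only on $K$ and $M$.

We use the following fact from regularity theory. Suppose $E\subset\mathbb R^3$ satisfies $\operatorname{Per}(E)\le\operatorname{Per}(F)+\Lambda|E\triangle F|$ for all $F$. Then $E$ has an open representative with $C^1$ boundary and outer normal $\nu$. Let $r$ be a small absolute constant times $1/\Lambda$. In coordinates centered at any $x\in\partial E$ with third axis $\nu(x)$,
$$E\cap C_r=\{x_3<\gamma(x')\},\qquad|\nabla\gamma|\le10^{-3},\qquad r^{1/4}[\nabla\gamma]_{C^{1/4}}\le1 . \tag{3.3}$$
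This follows from the compactness and small-excess regularity theorems, because entire perimeter minimizers in $\mathbb R^3$ are half-spaces [18, Chaps. 21, 26, 28].

**Lemma 3.1.** *Assume (3.1). If $u$ minimizes $J_\eta$ over $\mathcal Q$, then $\{u>t\}$ is $\eta$-minimal for almost every $t\in(0,1)$. Every $\eta$-minimal set $E$ lies in $B_{3/4}$ and satisfies (3.3) with $r=c\alpha$. The $s$-neighborhood $N_s$ of $\partial E$ satisfies*
$$|N_s\cap B(x,\ell)|\le Cs\ell^2(1+\ell/\alpha),\qquad 0<s\le\ell . \tag{3.4}$$

*Proof.* The first claim follows from the coarea formula $J_\eta(u)=\int_0^1J_\eta(\{u>t\})\,dt$. Intersection with a ball does not increase perimeter. This gives both $E\subset B_{3/4}$ and the hypothesis of (3.3), with $\Lambda=L/\alpha$.

For $\ell\le r/8$, inequality (3.4) follows from (3.3). For $s\le r/8<\ell$, cover $B(x,\ell)$ by $C(\ell/r)^3$ balls of radius $r/8$. For $s>r/8$ it is trivial. ∎

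**Lemma 3.2.** *Let $b$ be regular and let $u^\star$ minimize $\phi$. Then the function $\eta$ of Lemma 2.1 satisfies (3.1) and (3.2), and $\eta\le-1$ for $|x|\ge3/4$.*

*Proof.* We have $0\le A_\theta u^\star\le2$, and $V\ge2M$ for $|x|\ge3/4$. This gives (3.1) and the last claim. The Lipschitz bound in (3.2) holds because $k_\theta$ has total variation $4/w$.

The second bound in (3.2) is clear for the terms $A^*b$ and $V$. Put $s=|x-y|+\epsilon$. After integrating over the levels of $u^\star$, it suffices to prove
$$|A^*A1_E(x)-A^*A1_E(y)|\le C(s/\alpha)^{1/2} \tag{3.5}$$
for $\eta$-minimal $E$. We may assume $s\le\alpha$.

For $z\in\theta^\perp$, the lengths of $E$ on the lines $x+z+\mathbb R\theta$ and $y+z+\mathbb R\theta$ differ by at most the length of $N_s$ on the first line. We must average over $z$ with the density $k_\theta*k_\theta\le w^{-2}$, which is supported in $|z|\le\sqrt2w$. With $\bar w=\max\{w,\epsilon\}$, the average is at most
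$$C\bar w^{-2}\,\big|\{p\in N_{4s}:|\pi_\theta(p-x)|\le2\bar w\}\big| .$$
For $w\ge\epsilon$ this is immediate. For $w<\epsilon$, note that the length of $N_s$ on $x+z+\mathbb R\theta$ is at most the length of $N_{4s}$ on any parallel line within distance $\epsilon$ of $x$.

For a given $p$, a fraction at most $C\bar w^2/|p-x|^2$ of the directions satisfies $|\pi_\theta(p-x)|\le2\bar w$. Using (3.4) on dyadic shells, we bound the left side of (3.5) by
$$C\int_{N_{4s}}|p-x|^{-2}\,dp\le Cs\big(\log(e/s)+1/\alpha\big)\le C(s/\alpha)^{1/2}.\qquad∎$$

We now fix $L$ one unit larger than Lemma 3.2 requires, and call $\eta$ *admissible* if (3.1) and (3.2) hold. The function in Lemma 3.2 then stays admissible under perturbations of $C^1$ norm at most $1/2$.

The next lemma shows that the curvature of a level surface is nearly constant on a scale that does not depend on $w$.

**Lemma 3.3.** *There are $c_0,c_1>0$, depending only on $K$ and $M$, with the following property. Put $\rho=c_1\alpha^3$ and assume*
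$$\epsilon\le c_0\,\alpha^3/\log^2(e/w). \tag{3.6}$$
*Then $\epsilon\le\rho/100$. Let $\eta$ be admissible, $E$ be $\eta$-minimal, and $x\in\partial E$. Then $\eta$ varies by at most $1/10$ on $B(x,\rho)$. In any orthonormal coordinates centered at $x$ whose third axis is within angle $1/5$ of $\nu(x)$, we have $E\cap C_{10\rho}=\{x_3<\gamma(x')\}$, where*
$$|\nabla\gamma|\le\tfrac14,\qquad\|\gamma\|_{C^{2,1/2}}\le C_*,\qquad\|D^2\gamma(y)-D^2\gamma(y')\|_2\le\tfrac1{10}, \tag{3.7}$$
$$-\operatorname{div}\frac{\nabla\gamma}{\sqrt{1+|\nabla\gamma|^2}}=\eta(x',\gamma). \tag{3.8}$$

*Proof.* After decreasing $r$ by a constant factor, (3.3) gives the graph representation in $C_r$, the slope bound and a scaled $C^{1,1/4}$ bound. Equation (3.8) is the Euler–Lagrange equation.

The rescaled function $\tilde\gamma=\gamma(r\,\cdot)/r$ solves a uniformly elliptic equation $a_{ij}\partial_{ij}\tilde\gamma=f$ with $|f|\le C$. Interior $W^{2,p}$ estimates [19] give $\|a_{ij}\|_{C^{3/4}}\le C$. By (3.2), the modulus of continuity of $f$ satisfies
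$$\omega(s)\le C\min\{s/w,\ (s+\epsilon/\alpha)^{1/2}\}.$$
Schauder estimates now give the $C^{2,1/2}$ bound.

The Dini form of the Schauder estimate [20] bounds the difference of $D^2\tilde\gamma$ between interior points at distance at most $t$ by
$$C\Big(t^{3/4}\big(\|\tilde\gamma\|_\infty+\|f\|_\infty\big)+\int_0^1\min\{1,t/s\}^{3/4}\,\omega(s)\,\frac{ds}s\Big).$$
Splitting the integral at $w\epsilon/\alpha$ and $\epsilon/\alpha$ bounds this by $C\big(t^{1/2}+(\epsilon/\alpha)^{1/2}\log(e/w)\big)$. In the original scale, $D^2\gamma$ therefore varies on $D_{10\rho}$ by at most
$$\frac C\alpha\Big((\rho/\alpha)^{1/2}+(\epsilon/\alpha)^{1/2}\log(e/w)\Big)\le C(\sqrt{c_1}+\sqrt{c_0}).$$
By (3.2) the same bound holds for the variation of $\eta$. Choose $c_1$ small and $c_0\le c_1/100$. ∎

## 4 Inequalities for Neighboring Level Surfaces

In this section (3.6) holds, $\eta_1$ and $\eta_2$ are admissible, and $\delta=\|\eta_1-\eta_2\|_\infty$. The first lemma says that two level surfaces which are close at one point are close on a whole disc. We do not assume that they are ordered.

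**Lemma 4.1.** *Let $\delta\le1/10$ and let $E_i$ be $\eta_i$-minimal for $i=1,2$. Suppose that in a common cylinder $C_{8\rho}$ they are the subgraphs of functions $\gamma_i$ satisfying (3.7) and $|\gamma_i|\le4\rho$. Then $g=\gamma_1-\gamma_2$ satisfies*
$$\|g\|_{C^1(D_{7\rho})}\le C_*\Big(\inf_{D_{7\rho}}|g|+\sqrt\delta\Big).$$

*Proof.* Let $I(\gamma)$ be $J_{\eta_1}$ written as a functional of the graph, with first variation $I'$. By (3.8), $I'(\gamma_1)=0$ and $|I'(\gamma_2)|\le\delta$. Subtracting gives $|Hg|\le\delta$, where
$$Hg=I'(\gamma_1)-I'(\gamma_2)=-\operatorname{div}(a\nabla g)-a_0\,g .$$
Here $a$ is symmetric, uniformly elliptic and Lipschitz, and $|a_0|\le C_*$.

We have $J_{\eta_1}(E_2)\le\min J_{\eta_1}+2|B_1|\delta$. By submodularity of perimeter, the same bound holds for $E_1\cap E_2$ and for $E_1\cup E_2$. These sets have the graphs $\gamma_1-g^+$ and $\gamma_1+g^-$, whose first variations are $-Hg^+$ and $Hg^-$.

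Let $\varphi$ be a $C^1$ function on a disc $D\subset D_{8\rho}$ that vanishes on $\partial D$. Perturbing the two graphs by $\pm\rho\sqrt\delta\,\varphi/\|\varphi\|_{C^1}$ and expanding $I$ to second order gives
$$|\langle Hg^\pm,\varphi\rangle|\le C_*\sqrt\delta\,\|\varphi\|_{C^1}. \tag{4.1}$$
For $\delta=0$ this is simply stationarity.

Take $D$ of radius $1/C_*$, so small that $H$ is coercive and obeys the maximum principle on $D$. Let $G^\pm\ge0$ solve $HG^\pm=0$ with boundary values $g^\pm$. Then $|g-G^++G^-|\le C_*\delta$. The Dirichlet problem $H\varphi=f$ satisfies $\|\varphi\|_{C^1}\le C_*\|f\|_\infty$ [19, Chap. 8]. By duality, (4.1) therefore gives
$$\|g^\pm-G^\pm\|_{L^1(D)}\le C_*\sqrt\delta .$$

Let $D'$ be the concentric disc of half the radius. One of $g^\pm$, say $g^-$, vanishes on at least half of $D'$. Hence $\inf_{D'}G^-\le C_*\sqrt\delta$, and Harnack's inequality gives the same bound for $\sup_{D'}G^-$. Thus $|g-G^+|\le C_*\sqrt\delta$ on $D'$. Harnack's inequality for $G^+$ now yields
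$$\sup_{D'}|g|\le C_*\Big(\inf_{D'}|g|+\sqrt\delta\Big).$$
A chain of such discs and the interior gradient estimate complete the proof. ∎

The second lemma describes the horizontal slices of a thin layer on a convex cap.

**Lemma 4.2.** *Let $\|\gamma\|_{C^{2,1/2}(D_\rho)}\le C_*$ and $D^2\gamma\le-\frac15\mathrm{Id}$. Suppose $\gamma<s_0$ outside $D_{\rho/2}$ and $T=\max\gamma=\gamma(y)>s_0$. For $g\in C^1(D_\rho)$, define $p$ on $(s_0,\infty)$ by $\int f(\gamma)g\,dx'=\int fp\,ds$ for all test functions $f$. Then*
$$p'=-\kappa\,g(y)\,\mathfrak d_T+p_1 ,$$
*where $\mathfrak d_T$ is the unit mass at $T$ and $C_*^{-1}\le\kappa\le C_*$. The function $p_1$ vanishes for $s>T$, and $|p_1(s)|\le C_*\|g\|_{C^1}(T-s)^{-3/4}$ for $s<T$.*

*Proof.* Write $\gamma(y+r\omega)=T-Q(r,\omega)$ in polar coordinates. Then $r/5\le Q_r\le C_*r$ and $|Q_r-rQ_{rr}|\le C_*r^{3/2}$. For $s<T$,
$$p(s)=\int_{S^1}\frac{g\,r}{Q_r}\Big|_{Q=T-s}\,d\omega .$$
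Hence $p(T-)=\kappa g(y)$ with $\kappa=\int_{S^1}Q_{rr}(0,\omega)^{-1}d\omega$, while $p=0$ above $T$. The bound on $p_1$ follows from $|\partial_r(r/Q_r)|\le C_*r^{-1/2}$, $|dr/ds|\le5/r$ and $T-s\le C_*r^2$. ∎

Together these lemmas give the central estimate.

**Theorem 4.1.** *Assume (3.6), and let $u_i$ minimize $J_{\eta_i}$ over $\mathcal Q$ for admissible $\eta_1,\eta_2$. With $n=\lceil1500/\rho^2\rceil$,*
$$\|u_1-u_2\|_1\le C_*\big(\sqrt\delta+\|A(u_1-u_2)\|\big)^{4^{-n}} .$$

*Proof.* The argument is given in Appendix A. ∎

In particular, $A$ is injective on the set of minimizers of $J_\eta$ for every admissible $\eta$.

## 5 Uniqueness and Growth With Few Projections

**Theorem 5.1.** *Let $0<\alpha,w\le1$, and let $\Theta$ be $(\epsilon,K)$-uniform with $\epsilon\le c_0\alpha^3/\log^2(e/w)$. There are $q=q(\alpha,K,M)<\infty$ and $\mu=\mu(\alpha,w,\epsilon,K,M)>0$ such that the following holds for all regular data $b$.*

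1. *The objective (2.1) has exactly one minimizer $u^\star$ in $\mathcal Q$.*
2. *Every $u\in\mathcal Q$ satisfies $\phi(u)-\phi(u^\star)\ge\mu\|u-u^\star\|_1^{\,q}$.*
3. *If $u'$ minimizes (2.1) for any square integrable data $b'$, then $\mu\|u'-u^\star\|_1^{\,q}\le2\|b'-b\|^2$.*

*Proof.* Let $u^\star$ be any minimizer, let $\eta$ be as in Lemma 2.1, and put $\zeta=\phi(u)-\phi(u^\star)$. Part 1 follows from part 2. Since $\mathcal Q$ is bounded in $L^1$, it suffices to prove part 2 for $\zeta\le1/C_*$.

In the spirit of Ekeland's principle [21], we replace $u$ by an exact minimizer for a nearby $\eta$. Let $\tilde u$ minimize $J_\eta+\frac12\|\cdot-u\|_{H^{-3}}^2$ over $\mathcal Q$. By (2.2),
$$\tfrac12\|\tilde u-u\|_{H^{-3}}^2\le J_\eta(u)-J_\eta(u^\star)\le\zeta/\alpha .$$
As in Lemma 2.1, $\tilde u$ minimizes $J_{\tilde\eta}$, where $\tilde\eta=\eta-(1-\Delta)^{-3}(\tilde u-u)$. The embedding $H^3(\mathbb R^3)\subset C^1$ gives $\|\tilde\eta-\eta\|_{C^1}\le C_*\sqrt\zeta\le\frac12$. Hence $\tilde\eta$ is admissible.

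Since $J_\eta(\tilde u)\le J_\eta(u)\le\zeta/\alpha$, both $u$ and $\tilde u$ have total variation at most $C_*$. Mollifying at scale $s\le1$ gives
$$\|\tilde u-u\|_1\le C_*\big(s+s^{-3}\|\tilde u-u\|_{H^{-3}}\big),$$
and so $\|\tilde u-u\|_1\le C_*\zeta^{1/8}$. By (2.2) we also have $\|A(u-u^\star)\|\le\sqrt{2\zeta}$, and therefore $\|A(\tilde u-u^\star)\|\le C_*\zeta^{1/8}$. Theorem 4.1, applied to $\tilde u$ and $u^\star$, proves part 2 with $q=8\cdot4^n$.

For part 3, take $u=u'$. Its optimality for $b'$ gives $\zeta\le\langle b'-b,A(u'-u^\star)\rangle\le\|b'-b\|\sqrt{2\zeta}$. ∎

*Remark 5.1.* Suppose the problem with $V=0$ has a minimizer supported in $B_{2/5}$. Under the hypotheses of the theorem, it is the only one. Indeed, any other minimizer has the same $Au$, and hence the same $X_\theta u$ by Lemma 2.2. Being nonnegative, it vanishes outside each cylinder $|\pi_\theta x|\le2/5$, and so outside $B_{1/2}$. Both functions therefore minimize (2.1).

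*Remark 5.2.* Quadratic growth in $L^2$ is not available in general. For the translates $u^\star_y=u^\star(\cdot+y)$, identity (2.2) gives
$$\phi(u^\star_y)+\phi(u^\star_{-y})-2\phi(u^\star)=\|A(u^\star_y-u^\star)\|^2+\alpha\int(\eta_y-\eta)(u^\star_y-u^\star)\le C_*|y|^2 .$$
If $u^\star$ jumps across a surface, then $\|u^\star_y-u^\star\|_2^2$ is of order $|y|$ for transversal $y$.

## 6 The Discrete Problem

We now return to a discretization of the kind used in [1]. Fix a voxel grid of spacing $h\le10^{-3}$. Let $\mathcal Q_h\subset\mathcal Q$ consist of the functions that are constant on each voxel and vanish on voxels not contained in $B_{7/8}$. Let $\nabla_h$ be the forward difference gradient.

Let $A_hu$ be obtained by replacing each $A_\theta u$, on every cell of a detector grid of spacing $h$, by its value at the center of the cell. For $0<\tau\le1$, let $\Phi_\tau$ be the Huber function, which satisfies $(|z|-\tau/2)_+\le\Phi_\tau(z)\le|z|$. Define
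$$\phi_h(u)=\tfrac12\|A_hu-b\|^2+\alpha\int\Phi_\tau(\nabla_hu)+\int Vu .$$
The system matrix has $O(mh^{-2})$ nonzero rows and order $h^{-3}$ columns, so it is rank deficient for small $h$.

**Corollary 6.1.** *Under the hypotheses of Theorem 5.1, let $u\in\mathcal Q_h$ satisfy $\phi_h(u)\le\min_{\mathcal Q_h}\phi_h+\zeta$ with $\zeta\le1$. Then*
$$\|u-u^\star\|_1\le C_*\big(\sqrt h+\tau+\zeta\big)^{1/q},$$
*where $C_*$ does not depend on $h$ or $\tau$.*

*Proof.* We use a standard mollification argument; cf. [22]. Let $T_h(v)=\int|\nabla_hv|$, and let $Sv$ be the mollification of $v$ at scale $\sqrt h$. Neither $S$ nor voxel averaging increases $T_h$. Moreover,
$$\|Sv-v\|_1+\|\nabla_hSv-\nabla Sv\|_1\le C\sqrt h\,\mathcal T(v),$$
and $\mathcal T\le\sqrt3\,T_h$ on $\mathcal Q_h$. The other terms of $\phi$ are Lipschitz in $L^1$, and $\|A_hv-Av\|\le C_*h$ on $\mathcal Q$.

Testing $\phi_h$ with the voxel average of $Su^\star$ gives $\min\phi_h\le\phi(u^\star)+C_*\sqrt h$. Comparison with $\phi_h(0)$ gives $T_h(u)\le C_*$. Consequently
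$$\phi(Su)\le\phi_h(u)+C_*(\sqrt h+\tau)\le\phi(u^\star)+C_*(\sqrt h+\tau+\zeta).$$
Now apply part 2 of Theorem 5.1 to $Su$. ∎

Any guarantee on the objective gap, such as the $O(k^{-2})$ bound after $k$ steps of Nesterov's method, thus becomes a guarantee on the image. The smallest singular value of the system matrix plays no role.

## 7 An Example With Many Minimizers

Some relation between the number of directions and $\alpha$ is necessary, even for regular data.

**Proposition 7.1.** *Let $\Theta$ be $(\epsilon,K)$-uniform with $\epsilon\le c$. There are $\alpha_0,w_0>0$, depending on $\Theta$, such that for all $\alpha\le\alpha_0$ and $w\le w_0$ some regular data make (2.1) have infinitely many minimizers.*

*Proof.* The construction is given in Appendix B. ∎

## 8 Conclusion

For a positive detector aperture and regular data, finitely many evenly spread projections make the TV problem (2.1) well posed. The number required depends polynomially on $1/\alpha$ and polylogarithmically on the detector resolution. The missing strong convexity is replaced by a power growth inequality, which survives discretization up to small errors. It remains to determine the best power of $\alpha$, to decide whether $q$ can be an absolute constant, and to treat the case $w=0$.

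## Appendix A: The Layer-by-Layer Estimate

We prove Theorem 4.1. We may assume $\delta\le1/10$, since otherwise the claim is trivial. Put
$$v=u_1-u_2,\qquad\beta=\sqrt\delta+\|Av\|,\qquad\sigma=\rho^2/1000,\qquad E_i^t=\{u_i>t\}.$$
We ignore the null set of levels excluded in Lemma 3.1.

Fix a point $o$ with $|o|=2$. For $5/4\le R\le11/4$, define
$$d_t=|(E_1^t\triangle E_2^t)\setminus B(o,R)|,\qquad\mathcal E(R)=\int_{|x-o|>R}|v|=\int_0^1d_t\,dt .$$
Let $\xi$ be a unit vector orthogonal to some $\theta\in\Theta$. Use coordinates with origin $x_0=o+R\xi$ and third axis $\xi$. Consider the lens
$$\mathcal L=\bar B(o,R+\sigma)\cap\{x_3\ge-2\sigma\}\subset B(x_0,\rho/5).$$
We first prove
$$\int_{\mathcal L}|v|\le C_*(\mathcal E(R)+\beta)^{1/4}. \tag{A.1}$$
The left side equals $\int_0^1\ell_t\,dt$, where $\ell_t=|(E_1^t\triangle E_2^t)\cap\mathcal L|$. We *discard* a level once we know that $\ell_t\le C_*(d_t+\sqrt\delta)$. The discarded levels contribute at most $C_*(\mathcal E(R)+\beta)$ in total.

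### A.1 Surfaces that leave the ball

Discard all levels with $d_t>c\sigma^3$, where $c$ is a small absolute constant.

Suppose that one of the two surfaces, say $\partial E_1^t$, contains a point $p\in B(x_0,2\rho)$ with $|p-o|>R+\sigma/2$. The two sets then differ by volume at most $d_t$ in $B(p,\sigma/2)$. By (3.3), $\partial E_2^t$ also meets this ball, with normal within angle $1/5$ of the normal of $\partial E_1^t$ at $p$.

By Lemma 3.3, both sets are subgraphs in a cylinder $C_{8\rho}$ around $p$. The volume bound gives $\inf|\gamma_1-\gamma_2|\le Cd_t/\sigma^2$. Since $\mathcal L\subset B(p,3\rho)$, Lemma 4.1 allows us to discard this level.

### A.2 The remaining surfaces are convex caps

At each remaining level, both surfaces stay in $\bar B(o,R+\sigma/2)$ within $B(x_0,2\rho)$. Suppose $\partial E_i^t$ meets $\mathcal L$ at a point $p$. Its normal line is within angle $1/5$ of the third axis, since otherwise moving a distance $\rho$ uphill on the surface would reach $x_3>\sigma$.

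Hence the surface is a graph $\gamma_i$ in the cylinder $C_{8\rho}$ around $x_0$, satisfying (3.7) and $|\gamma_i|\le4\rho$. Because $R+\sigma\le3$,
$$\gamma_i(x')\le\sigma-|x'|^2/6\ \text{ on }D_\rho,\qquad\gamma_i(p')\ge-2\sigma .$$
Every second difference quotient at $p'$ with step $\rho/2$ is therefore at most $24\sigma/\rho^2-1/3<-0.3$. Together with (3.7) this gives
$$D^2\gamma_i\le-\tfrac15\mathrm{Id},\qquad\gamma_i<-2\sigma\ \text{ outside }D_{\rho/2}. \tag{A.2}$$

By (3.8), $\eta_i(p)\ge0.3$ if $E_i^t$ lies below the graph, and $\eta_i(p)\le-0.3$ if it lies above. Since $|\eta_i(p)-\eta_1(x_0)|\le0.2$, the same alternative holds for both $i$ and all remaining $t$. We treat the first alternative. For the second, replace the sets by their complements in what follows, and reverse the third axis when using Lemma 4.1.

The ball of radius $\sigma/4$ centered at $x_0+\frac34\sigma\xi$ lies in $\mathcal L\setminus B(o,R)$ and meets neither surface. Since $d_t$ is small, it lies in both sets or in neither. There are three cases.

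- *Neither surface meets $\mathcal L$.* Then $\ell_t=0$, and we discard the level.
- *Exactly one surface meets $\mathcal L$.* Then the other set misses $\mathcal L$. We assign to it the graph obtained by lowering the first graph until its maximum is $-2\sigma$. If no lowering is needed, then $\ell_t=0$ and we discard the level.
- *Both surfaces meet $\mathcal L$.* If $\inf_{D_{7\rho}}|\gamma_1-\gamma_2|\le\sqrt\delta$, we discard the level by Lemma 4.1.

Let $\mathcal I$ be the set of levels that are left. For $t\in\mathcal I$, the set $E_i^t\cap\mathcal L$ is the cap $\{-2\sigma<x_3<\gamma_i(x')\}$, up to a null set. The function $g=\gamma_1-\gamma_2$ has no zeros and satisfies
$$\|g\|_{C^1(D_\rho)}\le C_*\inf_{D_\rho}|g| . \tag{A.3}$$
In the second case $g$ is constant, and in the third case (A.3) follows from Lemma 4.1.

Let $T_i(t)=\max\gamma_i$, let $S_t$ be the open interval between $T_1(t)$ and $T_2(t)$, and put
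$$N(s)=|\{t\in\mathcal I:s\in S_t\}| .$$
By (A.3) we have $\ell_t\le C_*|S_t|$, and therefore
$$\int_{\mathcal I}\ell_t\,dt\le C_*\|N\|_1 . \tag{A.4}$$
Here and below, functions of $s$ are defined on $(-2\sigma,\infty)$ and vanish for $s>\sigma$.

### A.3 A Volterra inequality

Define the difference of slice areas
$$U(s)=\int_{\mathcal I}\big(|\{\gamma_1>s\}|-|\{\gamma_2>s\}|\big)\,dt .$$
Fix $t\in\mathcal I$. The functions $\gamma_2+\lambda g$, $0\le\lambda\le1$, satisfy (A.2). The integrand above equals $\int_0^1p_\lambda(s)\,d\lambda$, where $p_\lambda$ is the density of Lemma 4.2 for $\gamma_2+\lambda g$ and the weight $g$.

Let $T^\lambda$ be the maximum of $\gamma_2+\lambda g$, attained at $y_\lambda$. Then $dT^\lambda/d\lambda=g(y_\lambda)$, so $T^\lambda$ runs monotonically through $S_t$. We apply Lemma 4.2, substitute $s'=T^\lambda$, and use (A.3). This gives
$$U'(s)=-\int_{\mathcal I}\operatorname{sgn}\big(T_1(t)-T_2(t)\big)\,\kappa_t(s)\,1_{S_t}(s)\,dt+U_1(s),$$
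where $\kappa_t\ge C_*^{-1}$ and
$$|U_1(s)|\le C_*\int_s^\infty N(s')(s'-s)^{-3/4}\,ds' .$$

No cancellation occurs in the integral over $\mathcal I$. Level sets are nested, so $T_1$ and $T_2$ are monotone in $t$, in the same sense. If $T_2(t)<s<T_1(t)$ and $T_1(t')<s<T_2(t')$, the two functions would order $t$ and $t'$ in opposite ways. Hence all levels with $s\in S_t$ contribute with the same sign, and
$$N(s)\le C_*|U'(s)|+C_*\int_s^\infty N(s')(s'-s)^{-3/4}\,ds' .$$
Multiply by $e^{as}$ and integrate. The last term contributes at most $C_*a^{-1/4}\int e^{as}N(s)\,ds$, which is absorbed on the left for large $a$. We conclude that
$$\|N\|_1\le C_*\|U'\|_1 . \tag{A.5}$$

### A.4 Use of the data

Let $f\in C_c^2(-2\sigma,\infty)$. Since $\xi\perp\theta$, the function $f(x_3)$ depends only on $\pi_\theta x$. Lemma 2.2 gives $|\int f(x_3)v|\le C_*\|f\|_{C^2}\beta$. The part of $\{x_3>-2\sigma\}$ outside $\mathcal L$ lies outside $B(o,R)$. Removing this part and the discarded levels, we obtain
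$$\Big|\int fU\Big|\le C_*\|f\|_{C^2}(\mathcal E(R)+\beta). \tag{A.6}$$

Lemma 4.2 with weight $1$ shows that $U'$ has total variation at most $C_*$. Let $U_a(s)=\int\varphi(y)U(s+ay)\,dy$, where $\varphi\in C_c^\infty(0,1)$ has integral one and $0<a\le1$. Then $\|U'-U_a'\|_1\le C_*a$. By (A.6), $\|U_a'\|_1\le C_*a^{-3}(\mathcal E(R)+\beta)$. Optimizing over $a$ gives
$$\|U'\|_1\le C_*(\mathcal E(R)+\beta)^{1/4}.$$
With (A.4) and (A.5), this proves (A.1).

### A.5 Moving inward

By Definition 2.1, every unit vector is within angle $\epsilon$ of some $\xi$ orthogonal to a direction in $\Theta$. Hence $C\epsilon^{-2}$ such vectors form a $2\epsilon$-net of the sphere. Since $6\epsilon^2\le\sigma$, their lenses cover the shell $R-\sigma\le|x-o|\le R$. Summing (A.1) gives
$$\mathcal E(R-\sigma)\le C_*(\mathcal E(R)+\beta)^{1/4}.$$
The function $v$ is supported in $5/4\le|x-o|\le11/4$. Starting from $\mathcal E(11/4)=0$, we exhaust its support after $\lceil3/(2\sigma)\rceil=n$ steps. This proves Theorem 4.1. ∎

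## Appendix B: Construction of the Example

### B.1 Two configurations with the same projections

We start from a classical switching configuration [23]. Let $\theta_1,\theta_2,\dots$ represent the distinct lines spanned by $\Theta$. Let $Z\subset B_{1/4}$ be the set of all subset sums of the vectors $t_j\theta_j$, for small generic $t_j$. Split it into $Z^+$ and $Z^-$ by the parity of the subset. Each $\pi_\theta$ maps $Z^+$ and $Z^-$ injectively onto the same set.

Three of the lines $z+\mathbb R\theta_j$, $z\in Z$, can meet only at a point of $Z$. Indeed, concurrency is a linear condition on $(t_j)$. If it holds generically, it holds for each coordinate vector, and this forces the three lines through a common subset sum.

Let $r$ be small, depending on $Z$, and let $w\le r$. Let $f_\theta$ be the indicator of the $2r$-neighborhood of $\pi_\theta Z$, and let $\psi=A^*f$ on $B_1$. Then $0\le\psi\le1$, and $\psi=1$ on each ball $B(z,r)$, $z\in Z$. The function $\psi$ vanishes outside the tubes of radius $3r$ around the lines.

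By compactness and the isoperimetric inequality, the minimum
$$\lambda=\min_{F\subset B_1}\ \operatorname{Per}(F)\Big/\int_F\psi\ \le\ 3/r$$
is attained at a set $F$ of positive volume. Thus $J_{\lambda\psi}\ge0$ and $J_{\lambda\psi}(F)=0$.

### B.2 The optimal set stays near the vertices

Let $Y_s$ be the $s$-neighborhood of $Z$. We claim that for $\ell\ge1$ and small $r$, every ball satisfies
$$\int_{B(y,s)\setminus Y_{\ell r}}\psi\le C(\ell^{-1}+\epsilon)\,rs^2 . \tag{B.1}$$
There is $s_0=s_0(Z)$ such that, for small $r$, a ball of radius $s\le s_0$ meets either at most two tubes or only tubes through one vertex $z$.

- In the first case the integral is at most $Crs^2/m$.
- In the second case $\psi(x)\le C(r^2|x-z|^{-2}+\epsilon^2)$. The integral is then at most $C\min\{s^3\ell^{-2},r^2s\}+C\epsilon^2\min\{s^3,mr^2s\}$.
- For $s>s_0$ the integral is at most $C_Zr^2s$, where $C_Z$ depends only on $Z$ and $\Theta$.

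Each of these bounds implies (B.1).

We use the following inequality [24]. If an absolutely continuous measure gives mass at most $\kappa s^2$ to every ball of radius $s$, then it gives mass at most $C\kappa\operatorname{Per}(G)$ to every bounded set $G$. For a large constant $\ell$ and $\epsilon\le c$, we obtain
$$\lambda\int_{G\setminus Y_{\ell r}}\psi\le\tfrac12\operatorname{Per}(G).$$
Taking $G=F$ gives $\operatorname{Per}(F)\le C_Zr^2$, and so $|F|\le C_Zr^3$.

For almost every $s\ge\ell r$, comparison of $F$ with $F\cap Y_s$ gives
$$c\,|F\setminus Y_s|^{2/3}\le\tfrac12\operatorname{Per}(F\setminus Y_s)\le2\mathcal H^2(F\cap\partial Y_s)=-2\frac{d}{ds}|F\setminus Y_s| .$$
It follows that $F\subset Y_{C_Zr}$.

### B.3 The data

For small $r$, the balls forming $Y_{C_Zr}$ are separated, and $\psi$ is the same on all of them up to translation. Each piece of $F$ therefore has $J_{\lambda\psi}=0$. Hence there is a set $E$ of positive volume with $J_{\lambda\psi}(z+E)=0$ for all $z\in Z$. Put
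$$u^\pm=\frac{\sqrt\epsilon}{4}\sum_{z\in Z^\pm}1_{z+E},\qquad b=Au^++\alpha\lambda f .$$
Then $Au^+=Au^-$. Let $w_0=r$ and $\alpha_0=r\sqrt\epsilon/6$. For $\alpha\le\alpha_0$ we have $0\le b\le\sqrt\epsilon$, so $b$ is regular.

For both $u^+$ and $u^-$, Lemma 2.1 gives $\eta=\lambda\psi-V/\alpha$, and $J_\eta\ge0=J_\eta(u^\pm)$. The whole segment between $u^+$ and $u^-$ therefore minimizes $\phi$. ∎
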